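# The Integrality Gap of Global Routing with Power-Law Coupling and Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much channel capacity it costs to make a fractional global routing integral without violating any delay or power bound. We consider wires of negligible width whose capacitance is proportional to a fixed negative power of the space assigned to them, and we allow respacing. If no wire of the fractional solution takes more than $1/\Lambda$ of a channel, then widening the channels by a factor $1+\Theta(\log\Lambda/\Lambda)$ is sufficient and, in the worst case, necessary. The lower bound is a planar instance with two-terminal nets restricted to shortest paths. The upper bound is an existence result that depends neither on the size of the chip nor on the number of critical paths. For wires of positive width we prove a weaker bound, assuming that their spacing can still be varied in both directions.

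## 1 Introduction

Much of the capacitance of a wire on a chip is due to its neighbours. A global router that cares about timing and power must therefore choose two things for each net: a Steiner tree, and the amount of space that the net gets on each edge of this tree.

Vygen [2004] gave the first algorithm with a performance guarantee for this task. It solves a fractional relaxation and then picks the trees independently at random. Suppose that every channel consists of $\Lambda$ tracks and no wire takes more than one. With $m$ edges, a family $\mathcal M$ of delay and power constraints, and large $\Lambda$, his Theorem 4 asks for about $\sqrt{\Lambda\log(m+|\mathcal M|)}$ extra tracks per channel. It also relaxes the delay bounds, and it needs each net to contribute only a small part of each of them.

We ask how far this can be improved by any rounding method. For rigid demands, errors of square-root order cannot be avoided in general. But the demand of a wire is not rigid: it can give up space in a crowded channel and make up for this in another one. Vygen modelled coupling as a linear function of the space and raised the question of nonlinear dependence. We take the coupling to be proportional to $y^{-\alpha}$ for space $y$. A parallel plate capacitor has $\alpha=1$, and the formula of Sakurai and Tamaru [1983] has $\alpha=1.34$.

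If coupling is the only capacitance and wire widths are negligible, the answer is $\Theta(\log\Lambda)$ extra tracks for every fixed $\alpha$. For $\Lambda\ge1+\alpha$ we also determine the dependence on $\alpha$ up to an absolute constant. Section 2 contains the model and the exact statement. The example is constructed in Section 3, and in Section 4 we show that no instance is worse by more than a constant factor. Section 5 treats wires of positive width, including Vygen's linear model when the spacings stay away from both ends of their range. Section 6 lists open questions.

## 2 Global Routing with Power-Law Coupling

Let $G$ be an undirected graph with $m$ edges and capacities $u(e)>0$. Each net $N\in\mathcal N$ has a family $\mathcal Y_N$ of feasible Steiner trees and coupling coefficients $v(e,N)\ge0$. Fix $\alpha>0$.

A *route* for $N$ is a pair $R=(Y,y_R)$ with $Y\in\mathcal Y_N$ and $y_R\in\mathbb R_+^{E(G)}$. The space $y_{R,e}$ is positive exactly on $E(R):=\{e\in E(Y):v(e,N)>0\}$. The capacitance of the route is
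$$\operatorname{cap}(R):=\sum_{e\in E(R)}v(e,N)\,y_{R,e}^{-\alpha}.$$
As in Vygen's model, delay bounds for critical paths and the power budget are bounds on weighted sums of capacitances, and the order of the wires within a channel is ignored.

FRACTIONAL ROUTING AND SPACING PROBLEM

*Instance:* $G,u,\mathcal N,(\mathcal Y_N),v$ as above. A family $\mathcal M$ of subsets of $\mathcal N$, bounds $U(M)>0$, and weights $c(M,N)\ge0$ for $N\in M\in\mathcal M$.

*Task:* For each net $N$ find a finite set $\mathcal R_N$ of routes and numbers $x_R>0$ with $\sum_{R\in\mathcal R_N}x_R=1$, minimizing $\lambda$ subject to
$$\sum_{N\in\mathcal N}\sum_{R\in\mathcal R_N}x_R\,y_{R,e}\le\lambda u(e)\qquad(e\in E(G)),\tag{1}$$
$$\sum_{N\in M}c(M,N)\sum_{R\in\mathcal R_N}x_R\operatorname{cap}(R)\le\lambda U(M)\qquad(M\in\mathcal M).\tag{2}$$

The left-hand side of (1) is the *load* of $e$. A solution is *integral* if every net has one route. By rescaling $u$ and $U$ we may assume that a given fractional solution has $\lambda=1$. We call such a solution *$\Lambda$-fine* if $y_{R,e}\le u(e)/\Lambda$ for all its routes and all edges.

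Let $X(\alpha,\Lambda)$ be the infimum of all $X$ with the following property: every instance with a $\Lambda$-fine solution has an integral solution that satisfies (2) with $\lambda=1$ and has loads at most $(1+X/\Lambda)u(e)$. This is the number of extra tracks.

**Theorem 1.** *There is an absolute constant $C$ such that for all $\alpha>0$ and all integers $\Lambda\ge1$, with $A:=1+\alpha$,*
$$\frac A6\ln\Big(1+\frac\Lambda A\Big)\le X(\alpha,\Lambda)\le CA\ln\Big(2+\frac\Lambda A\Big).$$
*Moreover, $\ln(1+\Lambda)\le X(1,\Lambda)\le2\sqrt\Lambda+1$.*

Multiplying all spaces by $\sigma$ divides all capacitances by $\sigma^\alpha$. Hence the worst-case factor by which $\lambda$ grows, when (1) and (2) are relaxed together, is $(1+X(\alpha,\Lambda)/\Lambda)^{\alpha/(1+\alpha)}$. For fixed $\alpha$ this is $1+\Theta(\log\Lambda/\Lambda)$.

Let us comment on earlier work. Müller [2006] used spacing-dependent costs to optimize yield, and Müller, Radke and Vygen [2011] solve the relaxation for convex functions of the space. Like Vygen, they rely on the randomized rounding of Raghavan and Thompson [1987]. Spacing the wires of a fixed layout has been studied by Moiseev, Wimer and Kolodny [2009], among others.

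Methods based on the Local Lemma (Leighton et al. [2001], Harris and Srinivasan [2019]) replace $m$ by a measure of the size of a tree, but their error is still of order at least $\sqrt\Lambda$. For $\alpha=1$, a bound independent of all sizes can be derived from the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [2015]. This gives the bound $2\sqrt\Lambda+1$ above (Proposition 8), so it too stops at the square root.

## 3 A Lower Bound

Our instance consists of nested choices, a pattern familiar from integrality gaps for congestion (cf. Leighton, Rao and Srinivasan [1998]). There one exhibits a single overloaded edge. Here one edge proves nothing, because the wires on it can be compensated elsewhere. We follow a mean of the remaining space instead.

Let $n\ge2$ and $\Lambda\ge1$ be integers, and let $J:=n\Lambda$. A *block* of height 0 is a single edge, called *coupled*. A block of height $j+1$ is a path consisting of $n$ blocks of height $j$, its *children*, with a *gap* between any two consecutive ones. A gap is a path that is one edge longer than a child.

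Start with one block of height $J$, and let $D$ exceed its length. For each block $B$ of positive height in it, add a net $N_B$ with two new terminals $s_B$ and $t_B$. Join $s_B$ to the left end, and $t_B$ to the right end, of every child of $B$ by new paths of length $D$. Drawing all $s_B$ above the line and all $t_B$ below it shows that the graph is planar.

Let $\mathcal Y_{N_B}$ consist of all shortest $s_B$-$t_B$-paths. Such a path uses only two of the new paths, and it cannot contain a gap between children of $B$. So there are exactly $n$ of them, one through each child.

Set $u\equiv\Lambda$. For all nets let $v(e,N)=1$ on coupled edges and $v(e,N)=0$ elsewhere. If $B$ has height $j+1$, we bound the capacitance of $N_B$ by $n^j$, the number of coupled edges in a child. Let each net use each of its paths with weight $1/n$ and space 1. This meets all bounds, and each coupled edge has load $J/n=\Lambda$. Thus we have a $\Lambda$-fine solution.

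**Theorem 2.** *Consider an integral solution of this instance that meets all capacitance bounds and has loads at most $\Lambda+X$.*

*(a) If $\alpha=1$, then $X\ge(1-\frac1n)\ln(1+\Lambda)$.*

*(b) If $n=2$, then $X\ge\frac A6\ln(1+\frac\Lambda A)$ for every $\alpha>0$.*

**Proof:** For $\rho\in\mathbb R_+^k$ let $H(\rho):=(\frac1k\sum_i\rho_i^{-\alpha})^{-1/\alpha}$, with $H(\rho):=0$ if some entry is zero. This power mean is monotone, and the reverse Minkowski inequality says that
$$H(\rho+\rho')\ge H(\rho)+H(\rho').\tag{3}$$
The capacitance bound of a net says precisely that its vector $y$ of spaces on its coupled edges has $H(y)\ge1$.

For a block $B$ and a coupled edge $e$ of $B$, let $\rho^B_e\ge0$ be $\Lambda+X$ minus the space taken on $e$ by the nets of $B$ and of the blocks inside $B$. Let $z_j$ be the maximum of $H(\rho^B)$ over all blocks of height $j$. Then $z_0=\Lambda+X$ and $z_J\ge0$.

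Let $B$ have height $j+1$, and let $N_B$ pass through the child $B'$ with spaces $y$. On $B'$ we have $\rho^{B'}=\rho^B+y$. By (3), the restriction of $\rho^B$ to $B'$ has mean at most $z_j-1$. On any other child $B''$ we have $\rho^B=\rho^{B''}$. As all children have the same size, we get for $j<J$
$$z_j\ge1\quad\text{and}\quad z_{j+1}\le H(z_j-1,z_j,\dots,z_j),\tag{4}$$
where $H$ has $n$ arguments. Comparison with the arithmetic mean gives $z_{j+1}\le z_j-\frac1n$, and in particular $X\ge0$.

(a) Write $z=z_j$, and let $z'$ be the right-hand side of (4). A direct computation yields
$$\Delta:=z-z'=\frac z{n(z-1)+1}\le1,\qquad\Delta-\frac1n=\Big(1-\frac1n\Big)\frac\Delta z.$$
Moreover, $\ln\frac{1+z}{1+z'}\le\frac\Delta{1+z'}\le\frac\Delta z$. So the increasing function $F(z):=z-(1-\frac1n)\ln(1+z)$ satisfies $F(z_{j+1})\le F(z')\le F(z_j)-\frac1n$. Since $F(z_J)\ge0$, we conclude $F(\Lambda+X)\ge\Lambda$, which implies (a).

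(b) Let $h:=z_j-\frac12+A\ge A$ and $w:=\frac{\alpha A}{8h^2}\le\frac18$. The binomial series gives
$$\tfrac12\Big(\big(1-\tfrac1{2h}\big)^{-\alpha}+\big(1+\tfrac1{2h}\big)^{-\alpha}\Big)\ge1+w.$$
Also $(1+w)^{1/\alpha}\ge1+\frac{\ln(1+w)}\alpha\ge1+\frac{8w}{9\alpha}=1+\frac A{9h^2}$. By (3), (4) and $A\le h^2$,
$$z_{j+1}+A\le H\big(h-\tfrac12,h+\tfrac12\big)\le\frac h{1+A/(9h^2)}\le h-\frac A{10h}.$$
Thus $z_{j+1}\le z_j-\frac12-\frac A{10h}$. From $z_j\le\Lambda+X-\frac j2$ we have $h\le X+A+\frac{J-1-j}2$. Summing over $j$, we obtain
$$X\ge\sum_{i=0}^{J-1}\frac A{10(X+A+i/2)}\ge\frac A5\ln\Big(1+\frac\Lambda{X+A}\Big).$$
With $q:=X/A$ this gives $\Lambda/A\le(1+q)(\exp(5q)-1)\le\exp(6q)-1$. □

Part (b), and part (a) with $n\to\infty$, prove the lower bounds of Theorem 1. For $\alpha=1$, recursion (4) is the one behind the monotone Poisson limit theorem of Muraki [2001].

## 4 Rounding with Respacing

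We round one binary digit at a time, as Lovász, Spencer and Vesztergombi [1986] do. The main work is a single halving step.

**Lemma 3.** *Let $\beta\ge1$ and $L>0$. Let $I$ be a finite set of items, partitioned into pairs. Each item $i$ has an edge set $E_i$ and numbers $y_{ie},\pi_{ie}>0$ for $e\in E_i$. Suppose that $\frac12\sum_iy_{ie}\le L$ for every edge $e$. Then there are a set $I'$ containing one item of each pair and numbers $a_{ie}>0$ such that*
$$\sum_{e\in E_i}\pi_{ie}\Big(\frac{y_{ie}}{a_{ie}}\Big)^\beta\le\sum_{e\in E_i}\pi_{ie}\qquad(i\in I'),\tag{5}$$
$$\sum_{i\in I':\,e\in E_i}\min\{a_{ie},1\}\le L+1500\,\beta\ln\Big(2+\frac L\beta\Big)\qquad(e\in E(G)).\tag{6}$$

The proof combines two known ideas. We settle parts of the instance as soon as this is cheap, in the spirit of Beck and Fiala [1981]. In between, we use concave functions of the fractional variables and find a direction of negative curvature by a trace argument. For this technique see Levy, Ramadas and Rothvoss [2017] and the Kadison–Singer algorithms of Ezeunala and Jiang [2026] and Jadbabaie, Saberi and Sra [2026]. What gives a logarithm here is that an edge with undecided load $\ell$ needs a concave correction of relative size only $O(\beta/\ell)$.

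Let $K:=50\beta$, $x_*:=\frac K{L+2K}<\frac12$ and $\ell_*:=Kx_*^{3/2}$. For $\ell>0$ define
$$\epsilon(\ell):=\min\Big\{\frac12,\frac K\ell\Big\},\qquad b(\ell):=\min\Big\{\frac\ell{2K},1\Big\}=\frac{\epsilon(\ell)\,\ell}K.$$

Each item $i$ of an *open* (undecided) pair has a weight $x_i\in[x_*,1-x_*]$, and the two weights of a pair sum to 1. We call $(i,e)$ with $e\in E_i$ a *segment*. It is either *live* or *frozen*. A live segment has a load $g_{ie}>0$, and $\ell_e$ is the sum of these loads on $e$. For a live segment we put
$$a_{ie}:=\max\left\{\frac{g_{ie}}{x_i-\epsilon(\ell_e)x_i^{3/2}},\ \frac{g_{ie}^2}{b(\ell_e)\,x_i^{3/2}}\right\}.\tag{7}$$
Freezing a segment fixes $a_{ie}$ at its current value and removes $g_{ie}$ from $\ell_e$. A live segment is *ripe* if
$$\min\{a_{ie},1\}\le g_{ie}+6K\,g_{ie}/\ell_e.$$

HALVING PROCEDURE

① Make all pairs open and all segments live. Set $x_i:=\frac12$, $g_{ie}:=\frac12y_{ie}$ and $I':=\emptyset$.

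② **If** $0<\ell_e<\ell_*$ for some $e$ **then** freeze all live segments on $e$ simultaneously and **go to** ②.

③ **If** there is a ripe segment **then** freeze it and **go to** ②.

④ **If** an item of an open pair has no live segment **then** add it to $I'$, delete its partner with all its segments, close the pair, and **go to** ②.

⑤ **If** no pair is open **then stop**. Otherwise change $x$ and $g$, keeping every $\ell_e$ fixed and (5) valid for all items of open pairs, so that some segment is ripe. **Go to** ②.

The values $\ell_e$ never increase. Hence $\ell_e\le L$ and $\epsilon(\ell_e)\ge x_*$ throughout. After ① we have $a_{ie}\ge y_{ie}$, and decreasing $\ell_e$ cannot decrease (7). So (5) always holds for all items that have not been deleted. We have to show that ⑤ is possible.

**Lemma 4.** *Let $(i,e)$ be live but not ripe, and let $p_{ie}:=g_{ie}/\ell_e$. Then $p_{ie}<\frac1{2K}$ and $x_i<1-x_*$. For fixed $\ell_e$, a term attaining the maximum in (7) is a constant times $(g_{ie}/\varphi(x_i))^k$, where $k\in\{1,2\}$ and*
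$$\theta_{ie}:=\frac{x_i\varphi'(x_i)}{\varphi(x_i)}\in[0,1],\qquad\kappa_{ie}:=-\frac{x_i^2\varphi''(x_i)}{\varphi(x_i)}>18\beta p_{ie}.$$

**Proof:** We omit the indices. If $g\ge b$, then $g\ge1$ or $6Kg/\ell\ge3$, and the segment would be ripe. So $g<b$, and $p<\epsilon/K\le\frac1{2K}$. For any live segment,
$$g<b\quad\text{implies}\quad a\le\max\Big\{\frac g{(1-\epsilon)x},\frac g{x^{3/2}}\Big\}.\tag{8}$$
If $x=1-x_*\ge1-\epsilon$, this gives $a\le g(1-\epsilon)^{-2}\le g(1+6\epsilon)$, and again the segment would be ripe.

If the second term of (7) attains the maximum, take $\varphi(x)=x^{3/4}$ and $k=2$. Then $\theta=\frac34$ and $\kappa=\frac3{16}>\frac38Kp>18\beta p$.

Otherwise take $\varphi(x)=x-\epsilon x^{3/2}$ and $k=1$. Then
$$\theta=\frac{1-\frac32\epsilon\sqrt x}{1-\epsilon\sqrt x}\in\big[\tfrac12,1\big],\qquad\kappa=\frac34\cdot\frac{\epsilon\sqrt x}{1-\epsilon\sqrt x}.$$
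As the first term is the larger one, $g\le\frac{b\sqrt x}{1-\epsilon\sqrt x}$. With $b=\epsilon\ell/K$ this says $\kappa\ge\frac34Kp$. □

**Lemma 5.** *Step ⑤ can always be carried out.*

**Proof:** Let $n$ be the number of items in open pairs. Each of them has a live segment. Let $Z_i$ be the left-hand side of (5) divided by the right-hand side. Consider all $(x,g)$ with admissible weights, $g>0$, and the given sums $\ell_e$. For $q\in\mathbb N$ let $\Phi_q:=\sum_iZ_i^q$.

The current point has $\Phi_q\le n$. As $Z_i\to\infty$ when some $g_{ie}\to0$, the points with $\max_iZ_i\le n$ form a compact set. Hence $\Phi_q$ has a minimizer, and there $Z_i\le n^{1/q}$ for all $i$. We show that every minimizer has a ripe segment. Since ripeness is a closed condition, an accumulation point of minimizers for $q\to\infty$ then proves the lemma.

Suppose that a minimizer has no ripe segment. By Lemma 4, applied to both items of each pair, all weights lie strictly between $x_*$ and $1-x_*$. Replace each maximum (7) by the term given by Lemma 4. The resulting smooth function $\Phi$ is at least $\Phi_q$, with equality at our point, so this point also minimizes $\Phi$. A live segment now contributes to $Z_i$ a term
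$$t_{ie}=\text{const}\cdot\big(\varphi_{ie}(x_i)/g_{ie}\big)^{\beta_{ie}},\qquad\beta_{ie}\in\{\beta,2\beta\}.$$
From here on all sums run over live segments. Let
$$W_{ie}:=qZ_i^{q-1}\beta_{ie}t_{ie}>0,\qquad W_i:=\sum_eW_{ie},\qquad W_e:=\sum_iW_{ie}.$$
We have $\partial\Phi/\partial g_{ie}=-W_{ie}/g_{ie}$. At a minimum this is the same for all live segments on $e$. Therefore
$$W_{ie}=p_{ie}W_e.\tag{9}$$

Give vectors indexed by items the inner product with weights $W_i$. Give vectors indexed by edges with $\ell_e>0$ the one with weights $W_e$. By (9), the maps
$$(Ps)_e:=\sum_ip_{ie}s_i,\qquad(P^*r)_i:=\sum_e\frac{W_{ie}}{W_i}r_e$$
are adjoint. The trace of $PP^*$ is $\sum_i\sum_e\frac{W_{ie}}{W_i}p_{ie}\le\frac n{2K}$. So at most $n/K$ of its eigenvalues exceed $\frac12$.

*The change of the weights.* Let $\bar\theta_i:=\sum_eW_{ie}\theta_{ie}/W_i\in[0,1]$. For $\xi\in\mathbb R^n$ define
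$$\eta_e:=\sum_ip_{ie}\theta_{ie}\xi_i,\qquad\bar\eta_e:=\sum_ip_{ie}\bar\theta_i\xi_i,\qquad Q(\xi):=4\beta\|\eta\|^2+2\|\bar\eta\|^2.$$
Let $V$ be the space of all $\xi$ such that $x_i\xi_i+x_{i'}\xi_{i'}=0$ for each open pair $\{i,i'\}$ and $\eta$ is orthogonal to all eigenvectors of $PP^*$ with eigenvalue above $\frac12$. Then $\dim V\ge\frac n2-\frac nK\ge\frac n3$.

Let $D_i:=\sum_eW_{ie}p_{ie}=\sum_eW_ep_{ie}^2>0$. The coefficient of $\xi_i^2$ in $Q$ is at most $6\beta D_i$. In the coordinates $\sqrt{D_i}\,\xi_i$, the form $Q$ is thus positive semidefinite with trace at most $6\beta n$. Its restriction to $V$ has an eigenvalue of at most $18\beta$. By Lemma 4, we get a nonzero $\xi\in V$ with
$$Q(\xi)\le18\beta\sum_iD_i\xi_i^2<\sum_{i,e}W_{ie}\kappa_{ie}\xi_i^2.\tag{10}$$

*The change of the loads.* By the definition of $V$ there is an $r$ with $r-PP^*r=\eta$ and $\|r\|\le2\|\eta\|$. Put
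$$s:=P^*r,\qquad d_{ie}:=s_i-r_e,\qquad h_{ie}:=\theta_{ie}\xi_i+d_{ie}.$$
Then
$$\sum_ip_{ie}h_{ie}=\eta_e+(Ps)_e-r_e=0,\qquad\sum_eW_{ie}d_{ie}=0.\tag{11}$$
Consider the line $x_i(1+\tau\xi_i)$, $g_{ie}(1+\tau h_{ie})$. By the first equation in (11) it preserves all $\ell_e$, so it is feasible for small $|\tau|$. The derivatives at $\tau=0$ are
$$(\ln t_{ie})'=-\beta_{ie}d_{ie},\qquad(\ln t_{ie})''=\beta_{ie}\big(h_{ie}^2-\theta_{ie}^2\xi_i^2-\kappa_{ie}\xi_i^2\big).$$
The second equation in (11) shows that $Z_i'=0$ for every $i$. Hence
$$\Phi''=\sum_iqZ_i^{q-1}Z_i''=\sum_{i,e}W_{ie}\Big((\beta_{ie}+1)d_{ie}^2+2\theta_{ie}\xi_id_{ie}-\kappa_{ie}\xi_i^2\Big).\tag{12}$$
Using (9) and $s=P^*r$, we compute
$$\sum_{i,e}W_{ie}d_{ie}^2=\|r\|^2-\|s\|^2=\langle r,\eta\rangle,\qquad\sum_{i,e}W_{ie}\theta_{ie}\xi_id_{ie}=\langle r,\bar\eta\rangle-\langle r,\eta\rangle.$$
So the first two terms of (12) contribute at most
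$$(2\beta-1)\langle r,\eta\rangle+2\langle r,\bar\eta\rangle\le(4\beta-2)\|\eta\|^2+4\|\eta\|\,\|\bar\eta\|\le Q(\xi).$$
By (10) we have $\Phi''<0$, which contradicts minimality. □

**Proof of Lemma 3:** Each change in ⑤ is followed by freezing a segment, so the procedure terminates. We have already checked (5). For (6), fix $e$ and add up $\min\{a_{ie},1\}$ over all segments ever frozen on $e$.

Step ② applies to $e$ at most once. At that time $\ell_e<\ell_*<K$ and $b=\ell_e/(2K)$. At most $2K$ segments have $g_{ie}\ge b$, and each contributes at most 1. By (8), the others contribute at most $2\ell_e/x_*^{3/2}\le2K$ together.

Let $g_1,\dots,g_k$ be the loads of the segments frozen on $e$ in ③. Let $\ell^1>\dots>\ell^k\ge\ell_*$ be the values of $\ell_e$ just before these steps. Then $\sum_jg_j\le L$, and $g_j/\ell^j\le\ln(\ell^j/\ell^{j+1})$ for $j<k$. Thus
$$\sum_j\frac{g_j}{\ell^j}\le1+\ln\frac{L+2K}{\ell_*}=1+\frac52\ln\Big(2+\frac LK\Big).$$
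These segments were ripe. The total is therefore at most $L+10K+15K\ln(2+\frac LK)\le L+30K\ln(2+\frac LK)$, which gives (6). □

The truncation at 1 in (6) is harmless if we choose $\beta$ larger than the true exponent $\alpha$. This also keeps the spaces from growing much during repeated halving.

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Let $\alpha,\Lambda>0$, $0<\gamma\le1$ and $\bar\alpha:=\alpha+1/\gamma$. Let routes and weights be given that satisfy (1) with $\lambda=1$ and $y_{R,e}\le u(e)/\Lambda$. Let $\pi_{R,e}>0$ be arbitrary for $e\in E(R)$. Then one can choose a route $R\in\mathcal R_N$ for each net, and new spaces $0<y'_{R,e}\le\exp(\gamma)\,y_{R,e}$ on $E(R)$, such that*
$$\sum_{e\in E(R)}\pi_{R,e}\Big(\frac{y_{R,e}}{y'_{R,e}}\Big)^\alpha\le\sum_{e\in E(R)}\pi_{R,e}\tag{13}$$
*for all chosen routes, and every edge $e$ has load at most*
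$$\Big(1+\frac{C_0\,\bar\alpha\ln(2+\Lambda/\bar\alpha)}\Lambda\Big)u(e).$$

**Proof:** Change the unit on each edge so that $u\equiv\Lambda$. Then all spaces are at most 1. Let $2^J$ be at least the total number of routes. For each net form $2^J$ items, using at most $\lceil2^Jx_R\rceil$ copies of each route $R$. With weight $2^{-J}$ per item, all loads are at most $\Lambda_J:=\Lambda+1$.

For $j=J,\dots,1$ we pass from $2^j$ items per net, with weight $2^{-j}$ and loads at most $\Lambda_j$, to half as many items of twice the weight. In this step each space grows by a factor of at most $\exp(\gamma_j)$, where $\gamma_j:=\frac\gamma32^{-j/2}$. Since $\sum_j\gamma_j<\gamma$, all spaces stay below 3.

Let $y_{ie}$ be the current spaces of an item $i$ that is a copy of $R$, and let $\pi_{ie}:=\pi_{R,e}(y_{R,e}/y_{ie})^\alpha$. Pair the items of each net arbitrarily. Apply Lemma 3 to the numbers $y_{ie}/3$ and $\pi_{ie}$, with $\beta:=\alpha+1/\gamma_j$ and $L:=2^{j-1}\Lambda_j/3$. Give the chosen items the spaces
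$$y'_{ie}:=\min\{3a_{ie},\ \exp(\gamma_j)\,y_{ie}\}\le3\min\{a_{ie},1\}.$$
We claim that
$$\Big(\frac{y_{ie}}{y'_{ie}}\Big)^\alpha\le1-\frac\alpha\beta+\frac\alpha\beta\Big(\frac{y_{ie}}{3a_{ie}}\Big)^\beta.$$
If $y'_{ie}=3a_{ie}$, this is the weighted inequality of arithmetic and geometric means. Otherwise the left-hand side is $\exp(-\alpha\gamma_j)\le\frac1{1+\alpha\gamma_j}=1-\frac\alpha\beta$. The claim and (5) show that $\sum_e\pi_{ie}$ does not increase. So (13) holds at the end.

We have $\bar\alpha\le\beta\le3\cdot2^{j/2}\bar\alpha$ and $\ln(2+L/\beta)\le(j+1)\ln(2+\Lambda_j/\bar\alpha)$. By (6), the new loads are at most
$$\Lambda_{j-1}:=\Lambda_j+27000\,(j+1)2^{-j/2}\,\bar\alpha\ln(2+\Lambda_j/\bar\alpha).$$
Summing up gives $\Lambda_0\le\Lambda+1+C_1\bar\alpha\ln(2+\Lambda_0/\bar\alpha)$ for an absolute constant $C_1$. For $q:=(\Lambda_0-\Lambda)/\bar\alpha$ this implies
$$q\le1+C_1\ln(2+\Lambda/\bar\alpha)+C_1\ln(1+q).$$
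As $C_1\ln(1+q)\le\frac q2+O(1)$, the theorem follows. □

For $\pi_{R,e}=v(e,N)y_{R,e}^{-\alpha}$, inequality (13) says that the capacitance of the chosen route does not increase. Constraint (2), however, bounds only the averages $C_N:=\sum_{R\in\mathcal R_N}x_R\operatorname{cap}(R)$. A route of capacitance zero uses no space, so a net that has one can be settled at once. For the other nets we use:

**Lemma 7.** *A fractional solution whose routes have positive capacitance can be modified so that every route of each net $N$ has capacitance $C_N$, no load increases, and no space grows by a factor of more than 3.*

**Proof:** Let $t_R:=\operatorname{cap}(R)/C_N$. Discard the routes with $t_R>1+\alpha$. Multiply the spaces of each other route by $t_R^{1/\alpha}\le(1+\alpha)^{1/\alpha}<3$, which makes its capacitance $C_N$. Give it the weight $x_Rt_R^{-1/\alpha}/\sigma$, where $\sigma$ makes the weights of the net sum to 1.

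By convexity $t^{-1/\alpha}\ge1-\frac{t-1}\alpha$, and the right-hand side is negative for the discarded routes. Hence $\sigma\ge\sum_{R\in\mathcal R_N}x_R(1-\frac{t_R-1}\alpha)=1$, and no load increases. □

Now apply Lemma 7, and then Theorem 6 with $\gamma=1$ and $\Lambda/3$ in place of $\Lambda$. Every net ends up with capacitance at most $C_N$, so all constraints (2) hold, however many there are. This proves the general upper bound of Theorem 1 with $C=3C_0$.

This constant is large. For $\alpha=1$ and moderate $\Lambda$, the remaining part of Theorem 1 is more useful.

**Proposition 8.** $X(1,\Lambda)\le2\sqrt\Lambda+1$.

**Proof:** Marcus, Spielman and Srivastava [2015, Theorem 1.4] proved the following. If $z_N$ are independent, finitely supported random vectors with $\sum_N\mathrm{Exp}[z_Nz_N^T]=I$ and $\mathrm{Exp}\|z_N\|^2\le\delta$, then $\|\sum_Nz_Nz_N^T\|\le(1+\sqrt\delta)^2$ with positive probability. Adding short deterministic vectors shows that $\preceq I$ suffices in place of $=I$.

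Apply Lemma 7 and pick the routes independently according to the new weights. If $N$ gets $R$, let $z_N(e):=\sqrt{v(e,N)/(u(e)C_N)}$ on $E(R)$, and zero elsewhere. For any vector $q$, the Cauchy–Schwarz inequality gives $(z_N^Tq)^2\le\sum_ey_{R,e}q_e^2/u(e)$. So (1) yields $\sum_N\mathrm{Exp}[z_Nz_N^T]\preceq I$. The original solution was $\Lambda$-fine, hence $\|z_N\|^2\le t_R/\Lambda$. The new weight of $R$ is at most $x_R/t_R$, so we can take $\delta=1/\Lambda$.

Fix an outcome in which $S:=\sum_Nz_Nz_N^T$ has norm at most $\rho:=(1+\Lambda^{-1/2})^2$. The Perron vectors of the irreducible blocks of $S$ form a vector $q>0$ with $Sq\le\rho q$. Give net $N$ the space $u(e)z_N(e)(z_N^Tq)/q_e$ on $e$. Then its capacitance is $C_N$, and $e$ has load $u(e)(Sq)_e/q_e\le\rho u(e)$. □

## 5 Wires of Positive Width

Now let $E(R):=E(Y)$, and let $y_{R,e}$ include the wire itself. Let the capacitance of a route be $\sum_ef_{e,N}(y_{R,e})$ for given functions $f_{e,N}$. For $0<\gamma\le1$ and $\nu\ge0$, call a fractional solution *$(\gamma,\nu)$-elastic* if the following holds for each of its routes and each $e\in E(R)$. On $[-\gamma,\gamma]$, the function $F_e(r):=f_{e,N}(y_{R,e}\exp(r))$ is nonnegative, nonincreasing and twice differentiable, and $F_e''\le-\nu F_e'$. Here are two examples.

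- Let $f(y)=l+v/(y-w)$, for a wire of width $w$ with ground capacitance $l$. If $w\le\frac23y_{R,e}$, we can take $\gamma=\ln\frac43$ and $\nu=17$.
- In Vygen's model, $f(y)=l-v(y-w)/s\ge0$ for $w\le y\le w+s$. If $w\le s$ and the extra space of every wire is between $s/4$ and $3s/4$, we can take $\gamma=\ln\frac87$ and $\nu=0$.

**Theorem 9.** *Let a $\Lambda$-fine, $(\gamma,\nu)$-elastic solution be given, where $\Lambda\ge2$. One can choose one of its routes for each net and change the spaces by factors in $[\exp(-\gamma),\exp(\gamma)]$ so that:*

- *the capacitance of each chosen route grows by a factor of at most $1+2/\Lambda$;*
- *every edge $e$ has load at most $\big(1+O(\log(m\Lambda)\log\Lambda/\Lambda)\big)u(e)$, where the constant depends only on $\gamma$ and $\nu$.*

**Proof:** Let $\alpha:=\max\{\nu,\ln(2m\Lambda)/\gamma\}$. For each route let $\omega_e:=-F_e'(0)$ and $S:=\sum_e\omega_e$. Set $\pi_e:=\omega_e+\frac S{m\Lambda}$, or $\pi_e:=1$ if $S=0$. Apply Theorem 6. This gives the load bound.

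Write the new spaces of a chosen route as $y_{R,e}\exp(r_e)$, so that $r_e\le\gamma$. By (13), $\exp(-\alpha r_e)\le2m\Lambda$, and hence $r_e\ge-\gamma$. Since $-F_e'(r)\exp(\alpha r)$ is nondecreasing, integration gives
$$F_e(r)-F_e(0)\le\frac{\omega_e}\alpha\big(\exp(-\alpha r)-1\big)\qquad(|r|\le\gamma).\tag{14}$$
By (13) we also have $\sum_e\omega_e(\exp(-\alpha r_e)-1)\le S/\Lambda$. So the capacitance grows by at most $S/(\alpha\Lambda)$. Finally, (14) with $r=\gamma$ and $F_e(\gamma)\ge0$ give $\omega_e/\alpha\le2F_e(0)$. Thus $S/\alpha$ is at most twice the old capacitance. □

Theorem 9 compares each net with its chosen route, not with its average. It therefore preserves delay budgets, up to the factor $1+2/\Lambda$, if they are imposed on every route of the fractional solution. In that case $O(\log(m\Lambda)\log\Lambda)$ extra tracks replace the $\sqrt{\Lambda\log m}$ of randomized rounding.

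Here the dependence on $m$ cannot be removed. Take the graph of Section 3 with $n=2$, and let every wire have space 1 and width $\frac23$ on all its edges. This fits both examples above. Following the chosen children from the top block leads to an edge that carries $2\Lambda$ wires. So $\Lambda/3$ extra tracks are needed, and this is $\Omega(\log m)$ because $m=2^{O(\Lambda)}$.

## 6 Discussion

The logarithm in Theorem 1 is caused by the delay bounds. If $\alpha=1$ and power is the only constraint of type (2), one extra track suffices. To see this, round independently and scale the spaces on each edge so that they fill $\Lambda+1$ tracks. Given the route of a net, the expected load of each of its edges before scaling is at most $\Lambda+1$ tracks. Hence the expected power does not increase.

With delay bounds, random choice followed by respacing is not enough. Consider many disjoint pairs of parallel edges, each pair shared by $2\Lambda$ nets that need one track each. With high probability some edge receives all its $2\Lambda$ nets, and no respacing helps.

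Several questions remain. Lemma 5 uses compactness, and we have not turned it into a polynomial-time algorithm. We do not know whether $X(1,\Lambda)=(1+o(1))\ln\Lambda$, or whether the factor $\log\Lambda$ in Theorem 9 is necessary. Finally, our upper bounds hold for all families $\mathcal Y_N$, but the example forbids detours. It is open whether a constant number of extra tracks suffices in the model of Section 2, for fixed $\alpha$, when all Steiner trees are allowed and the coupling coefficients do not depend on the net.
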